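\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mus}{\mu^\star}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{High-Dimensional Robust Mean Estimation\\ in Sublinear Quantum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of its input a high-dimensional robust mean estimator has to read. Cheng, Diakonikolas, and Ge obtained dimension-independent error in nearly-linear time by a reduction to packing SDPs. Every classical algorithm with this error must read $\Omega(d^2)$ entries of the data matrix in dimension $d$.

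We show that a quantum algorithm can do with polynomially fewer. Given query access to samples with covariance at most $I$, of which an $\eps$-fraction are corrupted, our algorithm attains the optimal error $O(\sqrt\eps)$ in time $\tO(d^{3/2}/\sqrt\eps)$. The classical complexity is $\widetilde\Theta(d^2/\eps)$. Our bound is tight in both parameters, up to logarithmic factors, and it matches the quantum complexity of reaching the same error on clean data. For sub-gaussian distributions with identity covariance, we attain the optimal error in time $\tO(d^{3/2})/\poly(\eps)$.

The main ingredient is a width-independent quantum solver for packing SDPs, whose running time is sublinear in the size of a dense input. It rests on the fact that these SDPs can be solved from matrix-vector products that are very noisy, provided that the noise is unbiased and spread over all directions.
\end{abstract}

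\section{Introduction}

\subsection{Background}

Suppose that samples from a distribution on $\R^d$ with identity covariance are stored as the rows of a matrix, and that we want the mean $\mus$ to within Euclidean distance $\delta$. This takes about $d/\delta^2$ samples, and averaging them reads $d^2/\delta^2$ entries. A quantum algorithm can read far fewer. It is enough to know each coordinate to within $\delta/\sqrt d$, and quantum mean estimation~\cite{Mon15} achieves this with $\tO(\sqrt d/\delta)$ queries to the corresponding column. The total is $\tO(d^{3/2}/\delta)$ queries.

This speedup handles one column at a time, which is no longer adequate when some samples are outliers. We work in the standard model of~\cite{DKK16}.

\begin{definition}
A matrix $X\in\R^{N\times d}$ is an \emph{$\eps$-corrupted set of samples} from $D$ if it arises as follows. First, $N$ rows are drawn independently from $D$. Then an adversary, who sees all of them, overwrites at most $\eps N$ rows with vectors of its choice.
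\end{definition}

In this model, estimating the coordinates separately loses a factor of $\sqrt d$ in the error. Polynomial-time algorithms that avoid this loss~\cite{DKK16,LRV16} search the covariance matrix for evidence of outliers. Cheng, Diakonikolas, and Ge~\cite{CDG19} carried out the search in nearly-linear time. They keep a guess $\nu$ for the mean and solve the SDP
\begin{equation}\label{eq:sdp}
\OPT_{\nu,\eps}=\min_{w\in\Delta_{N,\eps}}\ \lambda_{\max}\Big(\sum_{i=1}^N w_i(X_i-\nu)(X_i-\nu)^\top\Big),
\end{equation}
where $\Delta_{N,\eps}$ is the set of probability vectors with entries at most $\frac1{(1-\eps)N}$. Their benchmark is the time needed to read the input, and for classical algorithms this is the right benchmark. It also seems a natural one for~\eqref{eq:sdp}: the objective couples all the columns, and correlations of order $1/d$ between pairs of columns can change it by a constant factor. We ask:

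\begin{quote}
\emph{Can the SDP~\eqref{eq:sdp} be solved {\bf without reading its input}? Can a quantum algorithm estimate the mean robustly as fast as it can take an average?}
\end{quote}

We answer the first question affirmatively. We also answer the second affirmatively, up to logarithmic factors, for distributions with bounded covariance.

\subsection{Our Results}

Our algorithms query entries of $X$ in superposition and return a classical vector. The model is described in Section~\ref{sec:prelim}. Below, $\eps_0>0$ is a small universal constant and $C$ is a large one. We treat both distribution families of~\cite{CDG19}.

\begin{theorem}[Sub-Gaussian Distributions]\label{thm:subg}
Let $D$ be a sub-gaussian distribution on $\R^d$ with mean $\mus$ and identity covariance, and let $0<\eps\le\eps_0$. Given query access to an $\eps$-corrupted set of $N\ge Cd/(\eps^2\ln(1/\eps))$ samples, a quantum algorithm running in time $\tO(d^{3/2})/\poly(\eps)$ finds, with probability at least $9/10$, a vector $\widehat\mu$ with $\|\widehat\mu-\mus\|=O(\eps\sqrt{\log(1/\eps)})$.
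\end{theorem}

Under a second moment assumption we also obtain the right dependence on $\eps$.

\begin{theorem}[Bounded Covariance Distributions]\label{thm:cov}
Let $D$ be a distribution on $\R^d$ with mean $\mus$ and unknown covariance $\Sigma\preceq\sigma^2I$, and let $0<\eps\le\eps_0$. Given $\sigma$, $\eps$, and query access to an $\eps$-corrupted set of $N\ge Cd\ln(2d)/\eps$ samples, a quantum algorithm running in time $\tO(d^{3/2}/\sqrt\eps)$ finds, with probability at least $9/10$, a vector $\widehat\mu$ with $\|\widehat\mu-\mus\|=O(\sigma\sqrt\eps)$.
\end{theorem}

The error and the sample size in both theorems are those of~\cite{CDG19}, and the errors are optimal up to constants. The running times are limited by the following bound, which holds with no corruption at all.

\begin{theorem}[Query Lower Bounds]\label{thm:lb}
Let $0<\delta\le\sqrt d/8$ and let $N$ be arbitrary. Consider an algorithm that, given $N$ clean samples from any sub-gaussian distribution with identity covariance, estimates the mean to within $\delta$ with probability at least $2/3$. If it is quantum, it makes $\Omega(d^{3/2}/\delta)$ queries. If it is classical, it makes $\Omega(d^2/\delta^2)$ queries.
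\end{theorem}

Taking $\delta=\Theta(\sqrt\eps)$ shows that Theorem~\ref{thm:cov} is optimal up to logarithmic factors. In Theorem~\ref{thm:subg} the power of $d$ is optimal, but we do not determine the power of $\eps$.

The algorithm of~\cite{CDG19} calls a solver for packing SDPs~\cite{ALO16,PTZ16}. Our last result is a quantum counterpart of that solver. It applies to worst-case inputs and has no dependence on the width of the program.

\begin{theorem}[Packing SDPs]\label{thm:pack}
Let $A_i=C_iC_i^\top$, $i\in[n]$, be nonzero $m\times m$ matrices, given by query access to the $m\times q$ matrix $[C_1|\cdots|C_n]$. Let $\OPT=\max\{\mone^\top x: x\ge0,\ \sum_ix_iA_i\preceq I\}$ and $0<\eta<1$. A quantum algorithm running in time $\tO((m+q)\sqrt m)/\poly(\eta)$ finds, with probability at least $9/10$, a feasible $x$ with $\mone^\top x\ge(1-\eta)\OPT$. For some constant $\eta>0$, this task requires $\Omega(m^{3/2})$ queries when $m=2q$.
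\end{theorem}

For comparison, the solvers in~\cite{ALO16,PTZ16} take time $\tO(mq)/\poly(\eta)$ on dense factors.

\subsection{Related and Prior Work}

After~\cite{CDG19}, Dong, Hopkins, and Li~\cite{DHL19} and Depersin and Lecu\'e~\cite{DL22} removed the $\poly(1/\eps)$ overhead from the classical running time. We borrow from~\cite{DL22} the idea of running the SDP on block averages. Dalalyan and Minasyan~\cite{DM22} showed that primal solutions of~\eqref{eq:sdp} already suffice to improve the guess $\nu$, and our outer loop is theirs.

Quantum mean estimation without an adversary is well understood in one dimension~\cite{Mon15,KO23}. Cornelissen, Hamoudi, and Jerbi~\cite{CHJ22} treat the multivariate case, and~\cite{LLAZL26} considers heavy tails. A bound of the same shape as Theorem~\ref{thm:lb} appears in~\cite{CHJ22} for a phase oracle. We include a proof because we need the bound for i.i.d.\ inputs. We know of no earlier quantum algorithm that tolerates adversarial rows with dimension-independent error in time $o(d^2)$.

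General quantum SDP solvers~\cite{BS17,vAG19} run in time polynomial in a width parameter, which is $\Omega(d)$ for~\eqref{eq:sdp}. Apers and Gribling~\cite{AG23} spectrally approximate a tall matrix with $\tO(\sqrt{Nd})$ queries to whole rows, which amounts to at least $d^2$ entries.

The closest work in technique is that of Chen, Gily\'en, and de Wolf~\cite{CGW25}. They approximate the top eigenvector of a $d\times d$ matrix with a constant eigenvalue gap in time $d^{3/2+o(1)}$, by running the noisy power method~\cite{HP14} with nearly unbiased quantum errors. The idea of using unbiased errors in this way comes from their paper. A top eigenvector is not enough for us, because removing outliers along one direction at a time can take $\Omega(d)$ rounds. We remove the bias by multilevel randomization~\cite{BG15}, which Sidford and Zhang~\cite{SZ23} applied to quantum mean estimation.

\subsection{Our Approach and Techniques}

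A typical row $X_i$ has norm about $\sqrt d$. With $\tO(\sqrt d)$ queries we can estimate $\inner{X_i,v}$ to within a small multiple of $\|v\|$. This gives a rough product with $X$ in time $\tO(N\sqrt d)$. Errors of this size would be fatal if they were adversarial, since a random starting vector has only a $1/d$ share of its squared norm along each eigenvector. We make the errors exactly unbiased and independent across entries. From then on the argument is classical.

A packing solver repeatedly needs the \emph{prices} $A_i\bullet\rho$, where $\rho=e^\Psi/\tr e^\Psi$ and $\Psi$ is the current weighted sum of the constraints. These are usually computed to small relative error by applying a polynomial in $\Psi$ to random vectors. With our products, noise enters at every step and is amplified by all the later steps. However, the noise entering at a step is proportional to the norm reached so far. We show that these two effects balance, so that the accumulated noise has normalized covariance at most a small multiple of $\rho+I/m$. The first term gives a small relative error. The second gives an additive error proportional to $\tr(A_i)/m$. This is harmless in a packing SDP, where constraints of large trace can carry little weight and may be dropped.

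To get the optimal dependence on $\eps$, we average the samples in blocks of size $\Theta(1/\eps)$, which makes the corruption rate a constant. Computing the block averages would mean reading the input, so we never form them. We estimate their inner products directly from the raw entries, at an extra cost of only $O(1/\sqrt\eps)$.

\subsection{Structure of This Paper}

Section~\ref{sec:mean} gives the estimation algorithm and proves Theorem~\ref{thm:subg}, assuming an SDP solver. Section~\ref{sec:sdp} constructs the solver and proves the upper bound in Theorem~\ref{thm:pack}. Section~\ref{sec:cov} proves Theorem~\ref{thm:cov}, and Section~\ref{sec:lb} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A\bullet B=\tr(A^\top B)$, and $\widehat\mu_w=\sum_iw_iX_i$. A distribution is \emph{sub-gaussian} if $\Pr[|\inner{v,X-\mus}|\ge t]\le2e^{-t^2/4}$ for all unit vectors $v$. The notation $\tO$ hides polylogarithmic factors in the dimensions and in the accuracy parameters.

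A \emph{query} applies the unitary $|i,j,z\rangle\mapsto|i,j,z\oplus X_{ij}\rangle$. The matrix is fixed before the algorithm starts. As in~\cite{AG23,CGW25}, running time counts queries, elementary gates, and accesses to a classical memory that can be read in superposition. We treat arithmetic as exact and charge $\tO(1)$ per operation. The memory assumption affects only time bounds, and not query counts. Once the partial sums of $v_j^2$ for a vector $v\in\R^r$ are stored in a binary tree, which takes time $\tO(r)$, the state $\sum_j|v_j|\,|j\rangle/\|v\|$ can be prepared in time $\tO(1)$.

\begin{fact}[\cite{Mon15}]\label{fact:mon}
Suppose that a quantum circuit outputs a real random variable of variance at most $s^2$, where $s$ is known. For $0<a\le s$, its mean can be estimated to within $a$, with probability at least $2/3$, by $\tO(s/a)$ uses of the circuit and its inverse.
\end{fact}

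\begin{fact}[\cite{DH96,BHMT02}]\label{fact:norm}
Given query access to $x\in\R^r$, we can find $s\in[\|x\|,2\|x\|]$ with probability $1-\tau$ in time $\tO(\sqrt r\log(1/\tau))$.
\end{fact}

For Fact~\ref{fact:norm}, one finds $\|x\|_\infty$ by quantum maximum finding, and then applies amplitude estimation to the average of $x_j^2/\|x\|_\infty^2$, which is at least $1/r$.

\begin{fact}[\cite{DKK16}; see {\cite[Section 3.1]{CDG19}}]\label{fact:stab}
There are constants $c_1,c_2\ge1$ such that the following holds. Let $0<\eps\le1/24$, $n\ge c_2d/(\eps^2\ln(1/\eps))$, and $\delta=c_1\eps\sqrt{\ln(1/\eps)}$. With probability at least $0.99$, $n$ independent samples from a sub-gaussian distribution with mean $\mu$ and identity covariance satisfy, for every $u\in\Delta_{n,3\eps}$,
\begin{equation}\label{eq:good}
\Big\|\sum_iu_i(X_i-\mu)\Big\|\le\delta,\qquad\Big\|\sum_iu_i(X_i-\mu)(X_i-\mu)^\top-I\Big\|\le\frac{\delta^2}{\eps}.
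\end{equation}
\end{fact}

We use two elementary facts throughout. If $g$ is a uniform sign vector and $M\succeq0$, then $g^\top Mg$ has mean $\tr M$ and variance at most $2(\tr M)^2$. If an estimate lies in a fixed interval with probability at least $2/3$, then the median of $O(\log(1/\tau))$ independent copies does so with probability $1-\tau$.

\section{Robust Mean Estimation for Sub-Gaussian Distributions}\label{sec:mean}

In this section we describe the algorithm and prove Theorem~\ref{thm:subg}. The lemmas are stated so that Section~\ref{sec:cov} can reuse them.

\subsection{Noisy Products}

After a preprocessing step, the algorithm touches the data only through the following operation.

\begin{definition}
A \emph{$\kappa$-noisy product} with a matrix $M$ takes a vector $v$ and, using fresh randomness, returns a random vector with mean $Mv$ and covariance at most $\kappa^2\|v\|^2I$.
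\end{definition}

We implement it one entry at a time. Since the entries are estimated independently, it is enough to bound the variance of each one.

\begin{lemma}[Unbiased Inner Products]\label{lem:ip}
Suppose that we have query access to $x\in\R^r$ and know a bound $s\ge\|x\|$. Let $v\in\R^r$ be a known vector whose entries and state are available in time $\tO(1)$. For any $\kappa>0$, in expected time $\tO(1+s/\kappa)$ we can output a random variable with mean exactly $\inner{x,v}$ and variance at most $\kappa^2\|v\|^2$.
\end{lemma}

\begin{proof}
We may assume that $\|v\|=1$ and $\kappa\le s$. Let $z=\inner{x,v}$, so $|z|\le s$. If $j$ is drawn with probability $v_j^2$, then $x_j/v_j$ has mean $z$ and second moment at most $s^2$. For $0<a\le s$, apply Fact~\ref{fact:mon} with accuracy $a/2$, reduce the failure probability to $a^2/(8s^2)$ by medians, and clip the result to $[-s,s]$. This gives an estimate of $z$ with mean squared error at most $a^2$, in time $\tO(s/a)$.

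Let $k=\lceil\log_2(2r)\rceil$. For $0\le\ell<k$, let $z_\ell$ be such an estimate with $a=\kappa2^{-\ell}/3$. Let $z_k=z$, computed by reading all of $x$. Draw independent bits $b_\ell$ with $\Pr[b_\ell=1]=2^{-\ell}$, and output
\[
\widehat z=z_0+\sum_{\ell=1}^k2^\ell b_\ell(z_\ell-z_{\ell-1}).
\]
Conditioned on $z_0,\dots,z_k$, the mean of $\widehat z$ telescopes to $z$. Since $\E(z_\ell-z_{\ell-1})^2\le\kappa^24^{-\ell}$, the variance of $\widehat z$ is at most $\sum_{\ell\ge1}2^\ell\kappa^24^{-\ell}\le\kappa^2$. We compute $z_\ell$ only if it is needed, which happens with probability $O(2^{-\ell})$. It costs $\tO(2^\ell s/\kappa)$, so each level contributes $\tO(s/\kappa)$ to the expected time.
\end{proof}

\subsection{SDP Formulation and Algorithm Description}

Let $X\in\R^{n\times d}$ with $n\ge d$. We say that $X$ is \emph{$(\eps,\delta)$-good for $\mu$} if there is a set $G$ of at least $(1-\eps)n$ rows such that~\eqref{eq:good} holds for every $u\in\Delta_{n,3\eps}$ supported on $G$. We always assume that $0<\eps\le1/24$ and $\delta\ge\eps$.

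The next proposition, proved in Section~\ref{sec:sdp}, solves~\eqref{eq:sdp} from noisy products. It makes no assumption on how $X$ was generated.

\begin{proposition}\label{prop:sdp}
Let $\nu\in\R^d$ and $\lambda\ge1$ satisfy $\OPT_{\nu,\eps}\le\lambda$. Let $0<\tau<1/2$ and $\Lambda=\ln(n/\tau)/\eps$. There is a classical algorithm that uses $\poly(\Lambda)$ many $\kappa$-noisy products with $X$ and $X^\top$, where $\kappa=1/\poly(\Lambda)$, and $n\poly(\Lambda)$ additional time. With probability $1-\tau$, it returns $w\in\Delta_{n,2\eps}$ whose objective value in~\eqref{eq:sdp} is at most $(1+\eps)\lambda$.
\end{proposition}

Algorithm~\ref{alg:mean} maintains a guess $\nu$ together with an upper bound $R$ on its distance from $\mu$.

\begin{algorithm}[h]
\caption{Robust Mean Estimation from Noisy Products}\label{alg:mean}
\KwIn{Noisy products with $X$ and $X^\top$; parameters $\eps,\delta$; a bound $R_0\ge\max(1,\|\mu\|)$.}
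$\nu\leftarrow0$ and $R\leftarrow R_0$\;
\For{$S=\lceil\log_2(R_0/\eps)\rceil$ rounds}{
Find $w$ by Proposition~\ref{prop:sdp}, with $\lambda=1+2\delta^2/\eps+2R^2$ and $\tau=1/(200S)$\;
$\nu\leftarrow$ a $\kappa$-noisy product of $X^\top$ with $w$\;
$R\leftarrow R/2+6\delta$\;
}
\Return{$\nu$}\;
\end{algorithm}

\subsection{Good Weights Improve the Guess}

The following lemma is a version of the arguments in~\cite{CDG19,DM22}. If the bad rows move the weighted mean far, they must add more variance than the SDP allows.

\begin{lemma}[Good Weights $\Rightarrow$ Better Guess]\label{lem:contract}
Let $X$ be $(\eps,\delta)$-good for $\mu$, let $\|\nu-\mu\|\le R$, and let $\lambda=1+2\delta^2/\eps+2R^2$. Then $\OPT_{\nu,\eps}\le\lambda$. Every $w\in\Delta_{n,2\eps}$ with objective value at most $(1+\eps)\lambda$ satisfies $\|\widehat\mu_w-\mu\|\le R/2+5\delta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:good}, the uniform distribution on $G$ has objective value at most $1+\delta^2/\eps+2\delta R+R^2\le\lambda$.

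For the second claim, write $w=(1-\omega)u+\omega u'$, where the probability vectors $u$ and $u'$ are supported on $G$ and on its complement. Then $\omega\le\eps/(1-2\eps)$, so $u\in\Delta_{n,3\eps}$ and $\omega/(1-\omega)\le2\eps$. By~\eqref{eq:good}, we have $\|\widehat\mu_u-\mu\|\le\delta$, and the variance under $u$ is at least $1-2\delta^2/\eps$ in every direction. The variance under $w$ is at most $(1+\eps)\lambda$ in every direction. The law of total variance, in the direction of $\widehat\mu_{u'}-\widehat\mu_u$, gives
\[
\omega(1-\omega)\|\widehat\mu_{u'}-\widehat\mu_u\|^2\le(1+\eps)\lambda-(1-\omega)\Big(1-\frac{2\delta^2}\eps\Big)\le3\eps+\frac{5\delta^2}\eps+3R^2\le\frac{8\delta^2}\eps+3R^2.
\]
Since $\widehat\mu_w-\widehat\mu_u=\omega(\widehat\mu_{u'}-\widehat\mu_u)$, we get $\|\widehat\mu_w-\widehat\mu_u\|^2\le16\delta^2+6\eps R^2\le(4\delta+R/2)^2$.
\end{proof}

\begin{corollary}\label{cor:core}
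Let $X$ be $(\eps,\delta)$-good for $\mu$, and let $\Lambda=\ln(nR_0/\eps)/\eps$. For a suitable $\kappa=1/\poly(\Lambda)$, Algorithm~\ref{alg:mean} uses $\poly(\Lambda)$ many $\kappa$-noisy products and $n\poly(\Lambda)$ additional time. With probability at least $0.99$, its output satisfies $\|\nu-\mu\|\le13\delta$.
\end{corollary}

\begin{proof}
We have $\|w\|^2\le2/n$, so $\E\|\nu-\widehat\mu_w\|^2\le2\kappa^2d/n\le2\kappa^2$. If $\kappa^2\le\eps^2/(400S)$, then $\|\nu-\widehat\mu_w\|\le\delta$ except with probability $1/(200S)$. By Lemma~\ref{lem:contract}, each round therefore preserves the bound $\|\nu-\mu\|\le R$ except with probability $1/(100S)$. At the end, $R\le2^{-S}R_0+12\delta\le13\delta$.
\end{proof}

\subsection{Preparing the Input}

The cost of Lemma~\ref{lem:ip} grows with the norm of the vector being queried, so we first center the data and discard very long rows. We allow the samples to be grouped in blocks of size $h$. For Theorem~\ref{thm:subg}, the reader may take $h=1$.

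\begin{lemma}[Preprocessing]\label{lem:prep}
Let $X$ be an $\eps$-corrupted set of $N\ge15\ln(100d)$ samples from a distribution $D$ with mean $\mus$ and covariance at most $I$. Let $h\ge1$ and $n\ge d$ be integers with $hn\le N$, and let $600h\eps\le\bar\eps\le1/24$. In time $\tO(n\sqrt{hd})$ we can compute $\nu_0\in\R^d$ and an implicit matrix $\bar X\in\R^{n\times d}$ such that, with probability at least $0.95$:
\begin{enumerate}
\item[(i)] The vector $\bar\mu=\sqrt h(\mus-\nu_0)$ has norm at most $3\sqrt{hd}$.
\item[(ii)] All but $2\bar\eps n/3$ rows satisfy $\bar X_b=\bar\mu+\xi_b$. Here $\xi_1,\dots,\xi_n$ are independent copies of $h^{-1/2}\sum_{i=1}^h(Z_i-\mus)$, with the $Z_i$ drawn independently from $D$.
\item[(iii)] For $\kappa\le1$, a $\kappa$-noisy product with $\bar X$ or $\bar X^\top$ takes expected time $\tO(n\sqrt{hd/\bar\eps}/\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
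Write $X_i^\star$ for the rows before corruption. Let $\nu_0$ be the coordinate-wise median of $J=\lceil15\ln(100d)\rceil$ distinct random rows. By Markov's inequality, at most $J/10$ of them are corrupted, except with probability $10\eps\le0.01$. Each $X^\star_{ij}$ is within $3$ of $\mus_j$ with probability at least $8/9$. By Hoeffding's inequality and a union bound, with probability $0.99$ every column has at most $0.3J$ exceptions among the chosen rows. On these events $\|\nu_0-\mus\|_\infty\le3$, which gives (i).

Split the rows into $\lfloor N/h\rfloor$ consecutive blocks of size $h$, and choose $n$ distinct blocks at random. At most a $2h\eps$-fraction of all blocks contain a corrupted row. Thus at most $\bar\eps n/3$ chosen blocks do, except with probability $0.01$.

For a chosen block $b$, let $F_b\in\R^{h\times d}$ have rows $X_i-\nu_0$, $i\in b$. Use Fact~\ref{fact:norm} to find $s_b\in[\|F_b\|_F,2\|F_b\|_F]$. If $s_b^2>\Gamma hd$, where $\Gamma=24000/\bar\eps$, replace $F_b$ by zero. Given (i), an uncorrupted block is replaced only if
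\[
2\sum_{i\in b}\|X_i^\star-\mus\|^2+18hd>\Gamma hd/4.
\]
The left side has mean at most $20hd$, so this inequality holds with probability at most $80/\Gamma$. It therefore holds for at most $\bar\eps n/3$ chosen blocks, except with probability $0.01$. Define $\bar X_b=h^{-1/2}F_b^\top\mone$ and $\xi_b=h^{-1/2}\sum_{i\in b}(X_i^\star-\mus)$. This gives (ii).

Stack the $F_b$ into an $hn\times d$ matrix, and use Fact~\ref{fact:norm} to find an estimate $s'_j$ for the norm of each column $f_j$. All the norm estimates together take time $\tO(n\sqrt{hd}+d\sqrt{hn})=\tO(n\sqrt{hd})$, and all are correct with probability $0.99$. Now observe that
\[
(\bar Xv)_b=F_b\bullet(h^{-1/2}\mone v^\top),\qquad(\bar X^\top u)_j=\inner{f_j,\,u\otimes h^{-1/2}\mone}.
\]
The known factors have norms $\|v\|$ and $\|u\|$, and their states are product states that are easy to prepare. So Lemma~\ref{lem:ip} applies to every entry. The expected time is $\tO(n\sqrt{\Gamma hd}/\kappa)$ for $\bar X$, and $\tO(n+\sum_js'_j/\kappa)$ for $\bar X^\top$. By Cauchy--Schwarz, $\sum_js'_j\le2\sqrt{d\cdot n\Gamma hd}\le2n\sqrt{\Gamma hd}$, which gives (iii).
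\end{proof}

\subsection{Proof of Theorem~\ref{thm:subg}}

Apply Lemma~\ref{lem:prep} with $h=1$, $\bar\eps=600\eps$, and $n=\lceil c_2d/(\eps^2\ln(1/\eps))\rceil$. By Fact~\ref{fact:stab} for the vectors $\xi_b$, and by part (ii) of the lemma, $\bar X$ is $(\bar\eps,\delta)$-good for $\bar\mu$ with $\delta=c_1\bar\eps\sqrt{\ln(1/\bar\eps)}$. Run Algorithm~\ref{alg:mean} on $\bar X$ with $R_0=3\sqrt d$, and output $\nu_0+\nu$. By Corollary~\ref{cor:core}, the error is at most $13\delta$.

By part (iii), the expected time is $\tO(n\sqrt d)/\poly(\eps)=\tO(d^{3/2})/\poly(\eps)$. We abort after $100$ times this bound. The total failure probability is at most $0.05+0.01+0.01+0.01<0.1$.\qed

\section{Solving Packing SDPs in Sublinear Time}\label{sec:sdp}

This section proves Proposition~\ref{prop:sdp} and the upper bound in Theorem~\ref{thm:pack}. Both follow from one classical solver that tolerates noise.

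Let $A_i=C_iC_i^\top$, $i\in[n]$, be $m\times m$ matrices, where the $C_i$ have $q$ columns in total. Suppose that $\tr A_i\le Lm$ for some $L\ge1$. Fix $0<\eta\le1/12$, and put
\[
K=(1+\ln m)/\eta,\qquad\Psi(x)=\sum_ix_iA_i.
\]
The solver has access to two routines with a noise parameter $\theta$. Each call uses fresh randomness.
\begin{itemize}
\item[(A)] Given $v$ and $x\ge0$ with $\Psi(x)\preceq2KI$, return a random vector with mean $\Psi(x)v$ and covariance at most $\theta\|v\|^2I/m$.
\item[(B)] Given $v$, return random vectors $u_1,\dots,u_n$ with $\E\|u_i-C_i^\top v\|^2\le\theta\|v\|^2$ for each $i$.
\end{itemize}

\begin{proposition}\label{prop:pack}
For a suitable $\theta=1/(L\poly(K))$, there is an algorithm that makes $P=\poly(K,\log(nL/\tau))$ calls to (A) and (B) and uses $O((m+q)P)$ additional time. With probability $1-\tau$, both of the following hold.
\begin{enumerate}
\item It either reports failure or returns $x\ge0$ with $\|x\|_1=1$ and $\Psi(x)\preceq(1+12\eta)I$.
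\item It does not report failure if some $x^*\ge0$ has $\|x^*\|_1\ge1-\eta$ and $\Psi(x^*)\preceq I$.
\end{enumerate}
\end{proposition}

\subsection{Prices from Noisy Products}

We first bound the noise that accumulates in a long sequence of products. The bound involves the average eigenvalue of $H$, and not its largest eigenvalue, which can be nearly $m$ times greater.

\begin{lemma}[Accumulated Noise]\label{lem:noise}
Let $B\succeq I$ be $m\times m$, let $H=B^{2p}$, and let $Z=\tr(H)/m$. Let $g_0$ be a uniform sign vector and $g_{t+1}=Bg_t+\zeta_t$. Suppose that, given the past, $\zeta_t$ has mean zero and covariance at most $\theta\|g_t\|^2I/m$, where $\theta p\le1/2$. Then $\E\|g_p\|^2\le2\tr H$, and the error $e=g_p-B^pg_0$ satisfies
\[
\E[ee^\top]\preceq2\theta p\,(H+ZI).
\]
\end{lemma}

\begin{proof}
Let $a_t=\E\|g_t\|^2/m$. We have $g_t=B^tg_0+\sum_{s<t}B^{t-1-s}\zeta_s$, and the terms are uncorrelated. Using $B\succeq I$,
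\begin{equation}\label{eq:rec}
\E[(g_t-B^tg_0)(g_t-B^tg_0)^\top]\preceq\theta\sum_{s<t}a_sB^{2(t-s)}.
\end{equation}
By Jensen's inequality, $\tr(B^{2t})/m\le Z^{t/p}$ for $0\le t\le p$. Taking traces gives
\[
a_t\le Z^{t/p}+\theta\sum_{s<t}a_sZ^{(t-s)/p}.
\]
Since $\theta p\le1/2$, induction yields $a_t\le2Z^{t/p}$ for all $t\le p$. This proves the first claim. Substituting into~\eqref{eq:rec} at $t=p$,
\[
\E[ee^\top]\preceq2\theta\sum_{s<p}Z^{s/p}H^{1-s/p}.
\]
Each summand is at most $H+ZI$, because $z^ry^{1-r}\le z+y$ for $y,z\ge0$ and $r\in[0,1]$.
\end{proof}

\begin{lemma}[Estimating the Prices]\label{lem:price}
Let $x\ge0$ and $\Psi=\Psi(x)\preceq2KI$, and let $\pi_i=A_i\bullet e^\Psi/\tr e^\Psi$. For a suitable $\theta=1/(L\poly(K))$, we can use $\poly(K)\log(2n/\tau)$ calls to compute numbers $\widehat\pi_i$ such that, with probability $1-\tau$,
\[
|\widehat\pi_i-\pi_i|\le\eta(1+\pi_i)\quad\text{for all }i.
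\]
\end{lemma}

\begin{proof}
Put $\beta=\eta/20$, $p=\lceil K^2/\beta\rceil$, and $\theta=\beta^2/(80pL)$. Let $B=I+\Psi/(2p)$ and $H=B^{2p}$. The inequalities $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$ give $H\preceq e^\Psi\preceq e^\beta H$. Write $T=\tr H$ and $Q_i=A_i\bullet H$.

Start from a uniform sign vector $g_0$. Obtain $g_{t+1}$ by adding to $g_t$ the output of (A) on $g_t$, divided by $2p$. Then apply (B) to $g_p$ to get $u_1,\dots,u_n$. Lemma~\ref{lem:noise} applies to this sequence, so
\[
\E\|u_i-C_i^\top B^pg_0\|^2\le4\theta p\Big(Q_i+\frac{T\tr A_i}m\Big)+4\theta T\le\frac{\beta^2}{10}(Q_i+T).
\]
It also gives $\E\|g_p-B^pg_0\|^2\le4\theta pT\le\beta^2T/10$.

Run $J=\lceil20/\beta^2\rceil$ independent copies, and let $\widehat Q_i$ be the average of $\|u_i\|^2$. By Chebyshev's inequality, the average of $\|C_i^\top B^pg_0\|^2$ is within $\beta Q_i$ of $Q_i$ with probability $0.9$. By Markov's inequality, the average squared error is at most $\beta^2(Q_i+T)$ with probability $0.9$. On both events, the triangle inequality gives $|\widehat Q_i^{1/2}-Q_i^{1/2}|\le2\beta\sqrt{Q_i+T}$, and hence
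\[
|\widehat Q_i-Q_i|\le5\beta(Q_i+T).
\]
In the same way, the average $\widehat T$ of $\|g_p\|^2$ satisfies $|\widehat T-T|\le5\beta T$ with probability $0.8$. Medians of $O(\log(2n/\tau))$ repetitions make all these bounds hold together with probability $1-\tau$.

Set $\widehat\pi_i=\widehat Q_i/\widehat T$ and $r_i=Q_i/T$. Then $|\widehat\pi_i-r_i|\le11\beta(1+r_i)$ and $|r_i-\pi_i|\le2\beta\pi_i$. Therefore $|\widehat\pi_i-\pi_i|\le14\beta(1+\pi_i)\le\eta(1+\pi_i)$.
\end{proof}

\subsection{The Packing Iteration}

Algorithm~\ref{alg:pack} is the iteration of Peng, Tangwongsan, and Zhang~\cite{PTZ16}. We give its analysis in full, since our prices have additive error.

\begin{algorithm}[h]
\caption{Packing with Approximate Prices}\label{alg:pack}
$x_i\leftarrow1/(nLm)$ for all $i$\;
$\alpha\leftarrow\eta/(2K)$ and $k\leftarrow\lceil\log_{1+\alpha}(KnLm)\rceil$\;
\For{$\lceil k/\eta\rceil$ rounds}{
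Compute $\widehat\pi_1,\dots,\widehat\pi_n$ for $\Psi(x)$ by Lemma~\ref{lem:price}\;
Multiply $x_i$ by $1+\alpha$ for every $i$ with $\widehat\pi_i\le1+6\eta$\;
\lIf{$\|x\|_1\ge K$}{\Return{$x/\|x\|_1$}}
}
Report failure\;
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
Run Lemma~\ref{lem:price} with failure probability $\tau/\lceil k/\eta\rceil$. The bounds on calls and time are then immediate. Assume that every call whose hypothesis holds succeeds. In such a round, a coordinate that is raised has $\pi_i\le\frac{1+7\eta}{1-\eta}\le1+9\eta$. A coordinate that is not raised has $\pi_i\ge\frac{1+5\eta}{1+\eta}\ge1+3\eta$.

We claim that the algorithm maintains
\begin{equation}\label{eq:inv}
\ln\tr e^{\Psi(x)}\le\eta K+(1+11\eta)\|x\|_1.
\end{equation}
Initially $\tr\Psi(x)\le1$, so the left side is at most $1+\ln m=\eta K$. At the start of any round $\|x\|_1<K$, so~\eqref{eq:inv} gives $\Psi=\Psi(x)\preceq2KI$, as Lemma~\ref{lem:price} requires. Let $y$ be the increment of $x$ in this round. Then $0\preceq\Psi(y)\preceq\alpha\Psi\preceq\eta I$, so $e^{\Psi(y)}\preceq I+(1+\eta)\Psi(y)$. By the Golden--Thompson inequality,
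\[
\frac{\tr e^{\Psi+\Psi(y)}}{\tr e^\Psi}\le1+(1+\eta)\sum_iy_i\pi_i\le1+(1+11\eta)\|y\|_1.
\]
This proves the claim. If the algorithm returns, then $\|x\|_1\ge K$, and~\eqref{eq:inv} gives $\Psi(x)\preceq(1+12\eta)\|x\|_1I$. This is the first assertion.

Suppose now that the algorithm reports failure. Every $x_i$ is then below $K$, so it was raised in at most $k$ rounds, which is at most an $\eta$-fraction of all rounds. The average of $\pi_i$ over the rounds is thus at least $(1-\eta)(1+3\eta)$. If $x^*$ is as in the second assertion, then $\sum_ix_i^*\pi_i\le1$ in every round. Averaging gives $(1-\eta)^2(1+3\eta)\le1$, which is false for $0<\eta\le1/12$.
\end{proof}

\subsection{Implementing the Routines}

Both applications build (A) from two noisy products. Let $M$ have $q$ columns. Apply a $\kappa_1$-noisy product with $M^\top$ to $v$, obtaining $u$, and then apply a $\kappa_2$-noisy product with $M$ to $u$. The result has mean $MM^\top v$. Its covariance is at most $\kappa_1^2\|v\|^2MM^\top+\kappa_2^2\,\E\|u\|^2I$, and $\E\|u\|^2\le(\|M\|^2+q\kappa_1^2)\|v\|^2$. So the covariance is at most
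\begin{equation}\label{eq:compose}
\big((\kappa_1^2+\kappa_2^2)\|M\|^2+q\kappa_1^2\kappa_2^2\big)\|v\|^2I.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
Let $\eta=\eps/12$, and let $Y$ have rows $y_i=(X_i-\nu)/\sqrt\lambda$. The shift by $\nu$ can be applied exactly and $\lambda\ge1$, so we have $\kappa$-noisy products with $Y$ and $Y^\top$. Following~\cite{CDG19}, set $m=d+n\le2n$ and
\[
A_i=y_iy_i^\top\oplus(1-\eps)n\,e_ie_i^\top.
\]
Thus $C_i$ has the two columns $(y_i,0)$ and $(0,\sqrt{(1-\eps)n}\,e_i)$. By hypothesis, some probability vector $w^*$ has $\Psi(w^*)\preceq I$.

We first remove the constraints of large trace. Apply the noisy product with $Y$ to $80$ independent sign vectors, and let $r_i$ be the root mean square of the $i$-th outputs. For $\kappa^2\le1/10$, the Chebyshev and Markov argument of Lemma~\ref{lem:price} shows that, with probability $0.8$,
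\[
\|y_i\|/2-\sqrt d\le r_i\le2\|y_i\|+\sqrt d.
\]
By taking medians, we make this hold for all $i$ with probability $1-\tau/2$. Keep the constraints with $r_i\le3\sqrt{d/\eta}$, and fix $x_i=0$ for the others. A kept constraint has $\|y_i\|^2\le64d/\eta$, so we may take $L=64/\eta$. A removed constraint has $\|y_i\|^2>d/\eta$. Since $\sum_iw_i^*\|y_i\|^2\le d$, the removed constraints carry weight at most $\eta$ in $w^*$.

Let $\theta$ be as in Proposition~\ref{prop:pack}, and take $\kappa^2=\theta/(42K^2)$. The second diagonal block is known exactly, so one noisy product with $Y$ implements (B). For (A), suppose that $\Psi(x)\preceq2KI$, and let $M=Y^\top\mathrm{diag}(x)^{1/2}$. The first block gives $\|M\|^2\le2K$, and the second gives $x_i\le3K/n$. We therefore have noisy products with $M^\top$ and $M$ in which $\kappa_1^2=\kappa_2^2=3K\kappa^2/n$. By~\eqref{eq:compose} with $q=n$, the covariance is at most $21K^2\kappa^2\|v\|^2I/n\preceq\theta\|v\|^2I/m$.

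With probability $1-\tau/2$, Proposition~\ref{prop:pack} now returns a probability vector $w$ with $\Psi(w)\preceq(1+\eps)I$. The first block says that its objective value is at most $(1+\eps)\lambda$. The second says that $w_i\le\frac{1+\eps}{(1-\eps)n}\le\frac1{(1-2\eps)n}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pack}]
We may assume that $\eta\le1/12$. Use Fact~\ref{fact:norm} to find an estimate $s_c\in[\|c\|,2\|c\|]$ for every column $c$ of every $C_i$, in total time $\tO(q\sqrt m)$. Let $T_i$ be the sum of $s_c^2$ over the columns of $C_i$, so that $\tr A_i\le T_i\le4\tr A_i$. Put $T_0=\min_iT_i$. The vector $e_i/T_i$ is feasible, and every feasible $x$ has $\sum_ix_i\tr A_i\le m$. Hence $1/T_0\le\OPT\le4m/T_0$.

Try every value $t=(1+\eta)^j/T_0$ in this range. For each, rescale $A_i$ to $tA_i$, and rescale the $s_c$ and $T_i$ accordingly. Remove the constraints with $T_i>Lm$, where $L=4/\eta$. These have trace greater than $m/\eta$, so they carry weight at most $\eta$ in any feasible solution. Run Proposition~\ref{prop:pack} on the rest. Any output $x$ gives the solution $tx/(1+12\eta)$, which is feasible for the original program, and there is an output whenever $t\le\OPT$. The best solution found has value at least $\OPT/((1+\eta)(1+12\eta))$.

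To implement (B), apply Lemma~\ref{lem:ip} to each column $c$ with $\kappa^2=\theta s_c^2/(Lm)$. This takes expected time $\tO(m+q\sqrt{Lm/\theta})$.

To implement (A), let $M=[\sqrt{x_1}C_1|\cdots|\sqrt{x_n}C_n]$. Since $MM^\top\preceq2KI$, all rows and columns of $M$ have norm at most $\sqrt{2K}$. Use Lemma~\ref{lem:ip} with $\kappa_1^2=\theta/(8Km)$ for $M^\top$, and with $\kappa_2^2=\theta/(8K(m+q))$ for $M$. Then~\eqref{eq:compose} is at most $\theta\|v\|^2I/m$. The expected time is
\[
\tO\big((q\sqrt m+m\sqrt{m+q})K/\sqrt\theta\big)=\tO((m+q)\sqrt m)/\poly(\eta).
\]
Finally, divide $\eta$ by $13$, take a union bound over the values of $t$, and abort after $100$ times the expected running time.
\end{proof}

\section{Robust Mean Estimation with Bounded Covariance}\label{sec:cov}

In this section we prove Theorem~\ref{thm:cov}. The algorithm is the one from Section~\ref{sec:mean} with different parameters. We choose the blocks large enough that Algorithm~\ref{alg:mean} sees a constant corruption rate, so its $\poly(1/\bar\eps)$ overhead is a constant.

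\begin{proof}[Proof of Theorem~\ref{thm:cov}]
By scaling, assume that $\sigma=1$. Apply Lemma~\ref{lem:prep} with
\[
\bar\eps=1/24,\qquad h=\lfloor\bar\eps/(600\eps)\rfloor,\qquad n=\lceil c_3d\ln(2d)\rceil,
\]
where $c_3$ is a large constant. For suitable $\eps_0$ and $C$, we have $h\ge1$ and $hn\le N$.

The vectors $\xi_b$ have mean zero and covariance at most $I$. Call $b$ \emph{short} if $\|\xi_b\|^2\le300d/\bar\eps$. By two applications of Markov's inequality, all but $\bar\eps n/3$ indices are short with probability $0.99$. The matrix Chernoff bound~\cite{Tro12} states that a sum of independent $d\times d$ matrices $0\preceq M_b\preceq rI$ with $\sum_b\E M_b\preceq nI$ is at most $2nI$, except with probability $d(e/4)^{n/r}$. For $c_3$ large enough, it follows that with probability $0.99$,
\[
\sum_{b\text{ short}}\xi_b\xi_b^\top\preceq2nI.
\]
Let $G$ be the set of short indices with $\bar X_b=\bar\mu+\xi_b$, so that $|G|\ge(1-\bar\eps)n$. Every $u\in\Delta_{n,3\bar\eps}$ supported on $G$ has $0\preceq\sum_bu_b\xi_b\xi_b^\top\preceq3I$. By Jensen's inequality, it also has $\|\sum_bu_b\xi_b\|\le\sqrt3$. Thus $\bar X$ is $(\bar\eps,2)$-good for $\bar\mu$.

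Run Algorithm~\ref{alg:mean} on $\bar X$ with $\delta=2$ and $R_0=3\sqrt{hd}$, and output $\nu_0+\nu/\sqrt h$. By Corollary~\ref{cor:core}, the error is at most $26/\sqrt h=O(\sqrt\eps)$. In that corollary we now have $\Lambda=O(\log(d/\eps))$. By Lemma~\ref{lem:prep}(iii), the expected time is therefore $\tO(n\sqrt{hd})=\tO(d^{3/2}/\sqrt\eps)$. After aborting as before, the failure probability is at most $0.05+0.02+0.01+0.01<0.1$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Mean Estimation}

We hide a sign in each column and show that one query makes little progress, summed over all columns. The quantum argument is the adversary method~\cite{Amb02}, in the form that Belovs~\cite{Bel19} used for i.i.d.\ inputs.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\gamma=4\delta/\sqrt d\le1/2$ and $c=(1-\gamma^2)^{-1/2}$. For $s\in\{\pm1\}^d$, let $D_s$ have independent coordinates in $\{\pm c\}$, with $\Pr[X_j=c]=(1+\gamma s_j)/2$. This distribution has mean $c\gamma s$ and identity covariance. It is sub-gaussian by Hoeffding's inequality.

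Suppose that the algorithm makes $T$ queries, and use the sign of $\widehat\mu_j$ as a guess for $s_j$. When the error is at most $\delta$, at most $\delta^2/\gamma^2=d/16$ guesses are wrong. So for uniform $s$ and $j$, the guess is wrong with probability at most $\frac13+\frac23\cdot\frac1{16}=\frac38$. Let $s^j$ be $s$ with its $j$-th sign flipped, and let $V_{s,j}$ be the total variation distance between the laws of the $j$-th guess under $s$ and $s^j$. The average of $V_{s,j}$ is at least $1/4$, so
\begin{equation}\label{eq:tv}
\sum_j\E_sV_{s,j}^2\ge d/16.
\end{equation}

Suppose first that the algorithm is classical. The KL divergence between its transcripts under $s$ and $s^j$ is at most $3\gamma^2$ times its expected number of queries to column $j$ under $s$. By Pinsker's inequality and~\eqref{eq:tv}, we get $d/16\le\frac32\gamma^2T$. Hence $T=\Omega(d^2/\delta^2)$.

Now suppose that the algorithm is quantum, with all measurements deferred to the end. Purify the input by holding entry $(i,j)$ in a qubit in the state $\phi_{s_j}$, where
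\[
\phi_\pm=\sqrt{\tfrac{1\pm\gamma}2}\,|c\rangle+\sqrt{\tfrac{1\mp\gamma}2}\,|{-c}\rangle.
\]
A query $O$ is controlled by the addressed qubit, and the algorithm does not otherwise touch these qubits. Let $\psi_s^t$ be the joint state after $t$ queries. Let $U$ be the rotation taking $\phi_+$ to $\phi_-$, so that $\|U-I\|\le\arcsin\gamma\le2\gamma$. Let $U_j$ apply $U$ to every qubit of column $j$. For $s$ with $s_j=1$, define
\[
F^t_{s,j}=\inner{\psi^t_{s^j},\,U_j\psi^t_s}.
\]
Then $F^0_{s,j}=1$, and only queries can change this quantity. Let $\Pi_j$ project onto the queries that address column $j$. A query to $(i,j)$ commutes with every factor of $U_j$ except one, and a query to another column commutes with $U_j$. So $O^\dagger U_jO-U_j$ is supported on the range of $\Pi_j$ and has norm at most $2\|U-I\|\le4\gamma$. Taking the states just before the query,
\[
|F^{t+1}_{s,j}-F^t_{s,j}|\le4\gamma\|\Pi_j\psi_s\|\,\|\Pi_j\psi_{s^j}\|\le2\gamma\big(\|\Pi_j\psi_s\|^2+\|\Pi_j\psi_{s^j}\|^2\big).
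\]
Averaging over $s$ with $s_j=1$ and summing over $j$ bounds the right side by $4\gamma$. Therefore $\sum_j\E(1-|F^T_{s,j}|)\le4\gamma T$.

The final measurement commutes with $U_j$, so $V_{s,j}^2\le1-|F^T_{s,j}|^2\le2(1-|F^T_{s,j}|)$. By~\eqref{eq:tv}, we get $d/16\le8\gamma T$. Hence $T\ge d^{3/2}/(512\delta)$.
\end{proof}

\subsection{Packing SDPs}

We use the strong direct product theorem of Klauck, \v Spalek, and de Wolf~\cite{KSW07}. It gives constants $a,b>0$ such that any quantum algorithm computing $q$ separate ORs of $r$ bits with at most $aq\sqrt r$ queries has worst-case success probability at most $2^{-bq}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pack}]
Given $z_1,\dots,z_q\in\{0,1\}^q$, let $C_i$ be the single column $(e_i,qz_i)\in\R^{2q}$. Let $S=\{i:z_i=0\}$. The indicator vector of $S$ is feasible, so $\OPT\ge|S|$. Every feasible $x$ has $x_i\le1$ for all $i$, and $x_i\le1/q^2$ for $i\notin S$. A $(1-\eta)$-approximate solution therefore satisfies $\sum_{i\in S}(1-x_i)\le\eta q+1/q$.

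For large $q$, the test $x_i\ge1/2$ thus determines all but $3\eta q$ of the ORs. Flip a uniformly random set of at most $3\eta q$ answers. All the ORs are then correct with probability at least $0.9\cdot2^{-H_2(3\eta)q}$, where $H_2$ is the binary entropy. For a small constant $\eta$ and large $q$, this exceeds $2^{-bq}$. So the solver makes $\Omega(q^{3/2})$ queries.
\end{proof}

\section{Conclusions and Future Directions}

We showed that the SDPs behind nearly-linear time robust mean estimation can be solved by a quantum algorithm in sublinear time. Under bounded covariance and for $\eps\le\eps_0$, robustness costs only logarithmic factors over quantum averaging.

Several questions remain. For sub-gaussian distributions, our lower bound is $\widetilde\Omega(d^{3/2}/\eps)$, and we have not matched it. Block averaging does not help there, because it only gives error $O(\sqrt\eps)$. Is $\tO(d^{3/2}/\eps)$ attainable? Can our time bounds be achieved without a working memory that is readable in superposition? Finally, packing SDPs are also used for robust covariance estimation, regression, and list decoding. What are the quantum query complexities of those problems?

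\end{document}
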